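# Learning Hidden Markov Models from log log T Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequence models reuse their parameters at every position, so one may hope that the number of training sequences they need does not depend on the sequence length $T$. This is true for Markov chains. For hidden Markov models, counting arguments give a bound of order $\log T$, and it has been unclear whether any growth is necessary. We show that the correct order is $\log\log T$. For a fixed number of states and letters, $O(\epsilon^{-2}\log\log(T/\epsilon))$ sequences suffice to learn the law of the whole sequence to total variation error $\epsilon$. The bound needs no mixing, rank or identifiability assumption, and it extends to misspecified models. Conversely, every learner needs $\Omega(\epsilon^{-2}\log\log T)$ sequences, already for two states and two letters. The proof shows that on typical sequences, log-likelihood ratios are approximately piecewise polynomial, with polylogarithmic degree and polylogarithmically many pieces. We also show that maximum likelihood attains the optimal rate, and that allowing signed weights raises the dependence on the length to $\log T$.

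## 1 Introduction

A basic task in machine learning is to fit a generative model to independent sequences $X^1,\dots,X^m$ of length $T$. When the fitted model is used to generate whole sequences, its error is naturally measured by the total variation distance between laws on sequences. The length then has two opposing effects. Long sequences carry more information about the parameters, but they also amplify parameter errors. For Markov chains these effects cancel, and the number of sequences needed is bounded independently of $T$.

For hidden Markov models (HMMs), the study of this dependence goes back to Abe and Warmuth (1992), whose bounds are polynomial in $T$. The best general bound we know follows from the fact that the probability of a sequence is a polynomial of degree $O(T)$ in the $d$ parameters. The minimum distance estimate therefore needs $O(d\log T/\epsilon^2)$ sequences (Yatracos, 1985; Goldberg and Jerrum, 1995). Covering arguments for maximum likelihood lose the same logarithm. We know of no earlier lower bound that grows with $T$.

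We close this gap by studying the model class as seen from one of its members. For laws $P$ and $Q$, put

$$u_{P,Q}(x)=\log\Big(1+\frac{Q(x)}{P(x)}\Big).\tag{1}$$

We show that when $x$ is drawn from $P$, this is a much simpler function of the parameters of $Q$ than the degree count suggests. A suitable estimator only needs this simplicity around the best model in the class.

**Contributions.** **Firstly**, we give a proper agnostic learner for HMMs whose sample size is doubly logarithmic in $T$ and polynomial in the numbers of states and letters (Theorem 1). **Secondly**, we prove the structure theorem for (1) on which it rests (Theorem 2). This holds uniformly over all models, including reducible, periodic and slowly mixing ones. **Thirdly**, we prove a lower bound with the same dependence on $T$ (Theorem 3). **Finally**, we show that maximum likelihood achieves this dependence (Theorem 4), and that no method achieves it for weighted automata or quantum HMMs (Theorem 5).

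## 2 The Comparison Method

### 2.1 Probabilistic Automata

Fix integers $k,r,T\ge2$. A *probabilistic automaton* with $k$ states and $r$ letters consists of a probability row vector $\nu$ and nonnegative $k\times k$ matrices $M_1,\dots,M_r$ whose sum is stochastic. It starts in a state $Z_0\sim\nu$. From state $z$, it emits the letter $a$ and moves to $z'$ with probability $M_a(z,z')$. Its law on $[r]^T$ is

$$P(x)=\nu M_{x_1}\cdots M_{x_T}\mathbf 1 .$$

Let $\mathcal M$ be the set of these laws. It contains every $k$-state HMM: take $M_a(z,z')$ to be the emission probability of $a$ at $z$ times the transition probability from $z$ to $z'$. We write

$$d=rk^2+k,\qquad v(N)=k^2d^2\log(kr\log N).$$

Throughout, $C$ and $c$ are positive absolute constants whose values may change. We use $\mathrm{TV}(P,Q)=\frac12\sum_x|P(x)-Q(x)|$, $H^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$ and $Pf=\sum_xP(x)f(x)$.

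### 2.2 The Estimator

For $\gamma\in(0,1)$, define the smoothed comparison

$$f_{P,Q}(x)=\operatorname{clip}_{[-1,1]}\Big(\frac{Q(x)-P(x)}{\gamma\,(Q(x)+P(x))}\Big),\qquad 0/0:=0 .$$

Algorithm 1 is a smoothed form of the modified minimum distance estimate of Mahalanabis and Štefankovič (2008).

> **Algorithm 1.** Input: a nonempty class $\mathcal H\subseteq\mathcal M$, an accuracy $\epsilon$, and the empirical law $\hat\mu$ of $X^1,\dots,X^m$.
>
> 1. Set $\gamma=\epsilon/15$. Take a $2\gamma$-net $\mathcal Q\subseteq\mathcal H$ in total variation with $\log|\mathcal Q|\le d\log(4krT/\gamma)$ (Lemma 1).
> 2. For $P\in\mathcal Q$, compute $\operatorname{score}(P)=\max_{Q\in\mathcal Q}|\hat\mu f_{P,Q}-Pf_{P,Q}|$.
> 3. Return a minimizer $\hat P$ of the score.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1/2)$, and let $X^1,\dots,X^m$ be drawn independently from an arbitrary law $\mu$ on $[r]^T$. If*

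$$m\ge C\,\frac{v(T/\epsilon)+\log(1/\delta)}{\epsilon^2},$$

*then with probability at least $1-\delta$,*

$$\mathrm{TV}(\hat P,\mu)\le3\inf_{P\in\mathcal H}\mathrm{TV}(P,\mu)+\epsilon .$$

The proof is in App. A.2.

**Intuition.** Localizing a covering argument would not give this result. The laws $(1-\epsilon)P+\epsilon\,\mathrm{Ber}(q)^{\otimes T}$ all lie within $\epsilon$ of $P$, and $T^{\Omega(1)}$ of them are $\Omega(\epsilon)$ apart. If $P$ is a fair coin, however, most of them differ only on sequences that $P$ hardly ever produces. Algorithm 1 benefits from this because it scores a candidate only on comparisons involving that candidate.

## 3 Theory: Likelihood Ratios of Automata

### 3.1 Piecewise Polynomial Structure

**Theorem 2.** *Let $P\in\mathcal M$, let $\mathcal Q\subseteq\mathcal M$ be finite, and let $\Lambda\ge\max\{kr,\log T,\log|\mathcal Q|\}$. There are*

- *a set $\mathcal G$ in the support of $P$ with $P(\mathcal G)\ge1-e^{-\Lambda}$,*
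- *a map $\phi:\mathcal Q\to\mathbb R^d$, and*
- *a partition of $\mathcal Q$ into at most $\Lambda^{Ck^2d^2}$ cells,*

*with the following property. For each $x\in\mathcal G$ and each cell, the function $Q\mapsto u_{P,Q}(x)$ is, on that cell, within $e^{-\Lambda}$ of a polynomial in $\phi(Q)$ of degree at most $\Lambda^{Ck}$.*

The partition does not depend on $x$. In our applications $\Lambda$ is of order $\log T$. Statistical complexity is logarithmic in the degree and in the number of cells, which produces the second logarithm. The proof is in Apps. B and C.

### 3.2 A Matching Lower Bound

**Theorem 3.** *Let $T\ge C$ and $\epsilon\le2^{-12}$. Suppose that a learner, proper or not, attains total variation error at most $\epsilon$ with probability at least $2/3$ for every stationary HMM with two states and two letters. Then it uses $m\ge c\log\log T/\epsilon^2$ sequences.*

The hard instances are weakly observed chains that switch on different time scales. There are of order $\log T$ well-separated scales, and the learner must identify the right one (App. D.1). Together, Theorems 1 and 3 show that for fixed $k,r\ge2$, large $T$ and $1/T\le\epsilon\le2^{-12}$, the sample complexity of learning HMMs is

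$$\Theta\Big(\frac{\log\log T}{\epsilon^2}\Big).$$

## 4 Application: Maximum Likelihood and Weighted Automata

### 4.1 Maximum Likelihood

In the well-specified case, no special estimator is needed.

**Theorem 4.** *Let $X^1,\dots,X^m$ be drawn independently from $P\in\mathcal M$. Let $\delta\in(0,1)$ and $\beta=C(v(mT)+\log(1/\delta))$. With probability at least $1-\delta$, every $Q\in\mathcal M$ satisfies*

$$\sum_{i=1}^m\log\frac{Q(X^i)}{P(X^i)}+\frac m{16}H^2(P,Q)\le\beta .$$

On this event, a maximum likelihood estimate $\hat P$ over any subclass containing $P$ has $H^2(P,\hat P)\le16\beta/m$. Since $\mathrm{TV}\le\sqrt2H$, it attains the sample complexity above. The laws whose log-likelihood is within $\beta$ of the maximum also form a valid confidence set, and each of them satisfies $H^2(P,Q)\le32\beta/m$. The proof is in App. A.3.

### 4.2 Signed Weights

A *weighted automaton* represents a law as $P(x)=\alpha M_{x_1}\cdots M_{x_T}\omega$ with arbitrary real entries. Observable operator models (Jaeger, 2000) and hidden quantum Markov models (Monras et al., 2011) have this form.

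**Theorem 5.** *Let $T\ge C$ and $\epsilon\le2^{-12}$. Laws given by $k$-state weighted automata can be learned to error $\epsilon$ with probability $2/3$ from $Crk^2\log T/\epsilon^2$ sequences. For $k=r=3$, every learner needs $c\log T/\epsilon^2$ sequences, even if the automaton is known to describe a process generated with one qubit of memory.*

Thus the degree count is sharp for signed weights, and the exponential improvement for HMMs depends on nonnegativity. The proof is in App. D.2.

## 5 Related Work and Conclusion

**Related Work.** Abe and Warmuth (1992) study probabilistic automata under relative entropy. Spectral methods are computationally efficient, but their total variation guarantees depend polynomially on $T$ and on inverse singular values (Hsu et al., 2012). General likelihood theory (Wong and Shen, 1995; van de Geer, 2000) avoids such conditions and pays for $T$ through a covering number. Foster et al. (2024) use this theory to study the role of the horizon in imitation learning. Han et al. (2024) treat a different problem, the prediction of the next letter of one HMM trajectory.

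Iterated logarithms are familiar from order estimation for Markov chains (van Handel, 2011) and mixtures (Gassiat and van Handel, 2013). The latter authors identify a breakdown of ergodicity as the obstacle to treating HMMs. A recent preprint (arXiv:2612.43516) addresses the consistency of BIC for HMMs. Order estimation concerns the asymptotics of one fixed process, whereas our models may vary with $T$. The slowly switching alternatives in Theorem 3 are of the kind used by Gassiat and Keribin (2000) to show that the likelihood ratio statistic diverges.

Our induction on the rank of a matrix product resembles the induction on width in work on branching programs (Steinberger, 2013; Chattopadhyay et al., 2018). It also uses three classical devices: maximum-determinant bases (Awerbuch and Kleinberg, 2008), skeleton approximation (Goreinov et al., 1997), and the link between minors and non-colliding particles (Karlin and McGregor, 1959).

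**Conclusion.** For fixed model size and small fixed error, the number of sequences needed is of order $1$ for Markov chains, $\log\log T$ for HMMs, and $\log T$ for weighted automata. We do not determine the optimal dependence on $k$ and $r$, and the classical bound is smaller when $T$ is moderate compared with the model size. We also leave open whether $\log\log(1/\epsilon)$ can be removed for extremely small $\epsilon$. Our results are statistical and make no claim of computational efficiency.

## A Proofs of Theorems 1 and 4

### A.1 Technical Lemmas

We use two published results.

**Sign patterns** (Warren, 1968). If $g_1,\dots,g_s$ are polynomials of degree at most $D$ in $d\le s$ variables, then $(1\{g_i>0\})_{i\le s}$ takes at most $(4eDs/d)^d$ values.

**Uniform convergence** (van der Vaart and Wellner, 1996, combined with the bounded differences inequality). Consider a class of $[-1,1]$-valued functions of pseudo-dimension at most $p$, where $p\ge1$. With probability at least $1-\delta$, all empirical means over $m$ independent samples are within $C\sqrt{(p+\log(1/\delta))/m}$ of their expectations.

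**Lemma 1 (Rounding).** *For $\gamma\in(0,1)$, there is $\mathcal Q_\gamma\subseteq\mathcal M$ with $\log|\mathcal Q_\gamma|\le d\log(4krT/\gamma)$ such that each $Q\in\mathcal M$ has some $Q'\in\mathcal Q_\gamma$ with $Q'\ge(1-\gamma)Q$ pointwise. Consequently, every $\mathcal H\subseteq\mathcal M$ contains a $2\gamma$-net of at most this size.*

*Proof.* Let $N=\lceil2krT/\gamma\rceil$. An automaton consists of probability vectors $q$ with at most $kr$ coordinates. Replace $q_i$ by $\lceil(N-kr)q_i\rceil/N$, and give the remaining mass to the first coordinate. Every path keeps at least a fraction $(1-kr/N)^{T+1}\ge1-\gamma$ of its probability. There are at most $(N+1)^d$ outcomes. Since $\mathrm{TV}(Q,Q')\le\gamma$, choosing one member of $\mathcal H$ for each outcome that arises from $\mathcal H$ gives the net. ∎

The *oscillation* of a function on a set is its maximum minus its minimum there.

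**Lemma 2 (Refinement).** *Let $S$ be finite, $\phi:S\to\mathbb R^d$, $D\ge1$ and $\eta\in(0,1)$. Then $S$ has a partition into at most $(2D/\eta)^{Cd^2}$ cells such that every polynomial $g$ in $\phi$ of degree at most $D$ has oscillation at most $\eta\max_S|g|$ on each cell.*

*Proof.* These polynomials form a space of functions on $S$ of dimension $N\le(D+1)^d$. Fix a basis, and choose $\theta_1,\dots,\theta_N\in S$ maximizing the absolute determinant of its evaluation matrix. By Cramer's rule, the associated Lagrange polynomials satisfy $|\lambda_i|\le1$ on $S$. Moreover, $g=\sum_ig(\theta_i)\lambda_i$.

Partition $S$ by the values of $\lceil N\lambda_i/\eta\rceil$ for $i\le N$. On a cell, each $\lambda_i$ oscillates by at most $\eta/N$, which gives the claim for $g$. The cells are determined by the signs of at most $CN^2/\eta$ polynomials of degree at most $D$, so Warren's bound gives their number. ∎

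### A.2 Proof of Theorem 1 (Agnostic Learning)

Let $P\in\mathcal Q$ be closest to $\mu$, and set $\xi=\mathrm{TV}(P,\mu)$. Then $\xi\le\inf_{\mathcal H}\mathrm{TV}(\cdot,\mu)+2\gamma$. For any $Q$, we have $f_{Q,P}=-f_{P,Q}$ and $(Q-P)f_{P,Q}\ge2\mathrm{TV}(P,Q)-2\gamma$. Taking $Q=\hat P$ gives

$$2\mathrm{TV}(P,\hat P)-2\gamma\le\operatorname{score}(\hat P)+\operatorname{score}(P)\le2\operatorname{score}(P).\tag{2}$$

Apply Theorem 2 to $P$ and $\mathcal Q$ with $\Lambda=d\log(4krT/\gamma)$, so that $e^{-\Lambda}\le\gamma^2/2$. On $\mathcal G$ we have $f_{P,Q}=\psi(u_{P,Q})$, where

$$\psi(u)=\operatorname{clip}_{[-1,1]}\big((1-2e^{-u})/\gamma\big)$$

is nondecreasing and $2/\gamma$-Lipschitz. Define $\tilde f_Q$ on $\mathcal G$ by replacing $u_{P,Q}(x)$ with its approximating polynomial, and set $\tilde f_Q=0$ elsewhere. Then $|f_{P,Q}-\tilde f_Q|\le\gamma+1_{\mathcal G^c}$.

Suppose that $\{\tilde f_Q\}$ pseudo-shatters $p\ge d$ points. On each cell, comparing $\tilde f_Q(x)$ with a threshold is a polynomial inequality in $\phi(Q)$. Hence

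$$2^p\le\Lambda^{Ck^2d^2}(4e\Lambda^{Ck}p/d)^d .$$

The pseudo-dimension is therefore at most $Ck^2d^2\log\Lambda\le Cv(T/\epsilon)$.

Couple each $X^i$ with $\bar X^i\sim P$, independently over $i$, so that they differ with probability $\xi$. By Hoeffding's inequality and uniform convergence, the following hold together with probability at least $1-\delta$:

- At most a fraction $\xi+\gamma$ of the pairs differ.
- At most a fraction $2\gamma$ of the $\bar X^i$ lie outside $\mathcal G$.
- Every empirical mean of $\tilde f_Q$ over the $\bar X^i$ is within $\gamma$ of $P\tilde f_Q$.

It follows that $\operatorname{score}(P)\le2(\xi+\gamma)+6\gamma$. By (2), $\mathrm{TV}(\hat P,\mu)\le3\xi+9\gamma\le3\inf_{\mathcal H}\mathrm{TV}(\cdot,\mu)+15\gamma$. ∎

### A.3 Proof of Theorem 4 (Maximum Likelihood)

Let $\mathcal Q=\mathcal Q_{1/(2m)}$ and $\Lambda=d\log(8krmT)+\log(4m/\delta)$. For $Q\in\mathcal Q$, put

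$$\bar Q=\frac{P+Q}2,\qquad\ell(Q)=\sum_i\log\frac{\bar Q(X^i)}{P(X^i)},\qquad h(Q)=mH^2(P,\bar Q).$$

We have

$$\mathbb Ee^{\ell/2}=(1-h/m)^m\le e^{-h},\qquad\mathbb Ee^{-\ell}=(1+\chi^2(P\|\bar Q))^m\le e^{12h}.\tag{3}$$

The first relation is the moment identity for a powered likelihood ratio (Wong and Shen, 1995; Emmenegger et al., 2023, proof of Theorem 1). The second uses $P\le2\bar Q$, which gives $\chi^2(P\|\bar Q)\le2(1+\sqrt2)^2H^2(P,\bar Q)$.

Apply Theorem 2. By (3), Markov's inequality and a union bound, with probability at least $1-3\delta/4$ all $X^i$ lie in $\mathcal G$ and

$$-12h-\Lambda\le\ell\le2\Lambda-2h\quad\text{on }\mathcal Q .$$

Work on this event, and consider the deterministic set $\mathcal U=\{h\le2\Lambda\}$. Outside $\mathcal U$ we have $\ell+h\le0$. On $\mathcal U$ we have $|\ell|\le25\Lambda$.

Since $\ell=\sum_iu_{P,Q}(X^i)-m\log2$, on each cell $\ell$ is within $me^{-\Lambda}\le1/4$ of a polynomial of degree at most $\Lambda^{Ck}$. Intersect each cell with $\mathcal U$, and apply Lemma 2 with $\eta=1/(52\Lambda)$. This gives $N\le\Lambda^{Ck^2d^2}$ deterministic pieces, on each of which $\ell$ oscillates by at most $1$.

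In each piece, choose a representative with the largest $h$. By (3), except with probability $\delta/4$, all representatives satisfy $\ell+2h\le2\log(4N/\delta)$. Thus $\ell+h\le1+2\log(4N/\delta)$ throughout $\mathcal Q$.

Now let $Q\in\mathcal M$, and let $Q'\in\mathcal Q$ be its rounding. The AM–GM inequality gives $\sum_i\log(Q(X^i)/P(X^i))\le1+2\ell(Q')$. Also $|\sqrt{Q'}-\sqrt P|\le4|\sqrt{\bar Q'}-\sqrt P|$ pointwise, so $mH^2(P,Q)\le32h(Q')+1$. The left side of the theorem is therefore at most $4+4\log(4N/\delta)$.

This is at most $\beta$. The contribution of $\delta$ to $\log\Lambda$ is absorbed using $a\log y\le a\log a+y$ with $a=k^2d^2$. ∎

## B Proof of Theorem 2 (Piecewise Polynomial Structure)

**Proof sketch.** We write $P+Q$, up to a negligible error, as a product of positive matrices. Such a product loses numerical rank as it gets longer. We group the models by the time scales on which these losses occur, which gives polylogarithmically many groups. Within a group, a deterministic induction on the rank gives the polynomial approximation.

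### B.1 Technical Lemmas

Let $\|\cdot\|$ be the maximum absolute row sum, and let $\wedge^jB$ be the matrix of $j\times j$ minors of $B$. Recall that $\wedge^j(BB')=(\wedge^jB)(\wedge^jB')$ and $\|\wedge^jB\|\le\|B\|^j$. Put $\rho_j(B)=\|\wedge^jB\|/\|B\|^j$.

For matrices $B_t(\theta)$ and an interval $I$, write $B_I(\theta)$ for the ordered product over $I$. Given $L$, call $I$ *$j$-collapsing* for $\theta$ if $\rho_j(B_I(\theta))\le e^{-L}$. Let $c_j(I;\theta)$ be the largest number of disjoint $j$-collapsing subintervals of $I$.

**Proposition 1.** *There is an absolute constant $C_0\ge2$ such that the following holds. Let $S$ be finite, $\phi:S\to\mathbb R^d$, $K\ge2$, $b\ge1$, and let $L\ge(Kb)^{C_0}$ be an integer. There is a partition of $S$ into at most $L^{CK^2d^2}$ cells, depending only on these data, with the property below.*

*Let $B_1(\theta),\dots,B_n(\theta)$, where $n\le e^b$, be positive $K\times K$ matrices. Suppose that the logarithms of their entries are affine in $\phi(\theta)$ and lie in $[-b,b]$ on $S$. Suppose also that for all $\theta,\theta'\in S$, all intervals $I$ and all $2\le j\le K$,*

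$$\|B_I(\theta)\|\le e^L\|B_I(\theta')\|,\tag{4}$$

$$c_j(I;\theta)\le L^3(1+c_j(I;\theta')).\tag{5}$$

*Then on each cell, the logarithm of each entry of $B_1\cdots B_n$ is within $e^{-L}$ of a polynomial in $\phi$ of degree at most $L^{CK}$.*

The proposition is proved in App. C. The next lemma supplies (5).

Run an automaton for $P$ indefinitely. For a set $\mathcal W$ of nonempty words, let $c_{\mathcal W}(I)$ be the largest number of disjoint occurrences of words from $\mathcal W$ in $X_I$. For each state $z$, let $\tau(z)$ be the smallest power of two $\tau\le2T$ such that

$$\Pr\big(c_{\mathcal W}([1,\tau])\ge1\big)\ge1-\frac1{2k}\qquad\text{when the automaton starts from }z .$$

Set $\tau(z)=\infty$ if there is none. We call $\tau(\cdot)$ the *profile* of $\mathcal W$. There are at most $(3+\log_2T)^k$ profiles.

**Lemma 3 (Common clock).** *Let $L$ be a positive integer, and let $\mathcal W$ and $\mathcal W'$ have the same profile. With probability at least $1-3Te^{-L/(2k)}$, every interval $I\subseteq[1,T]$ satisfies $c_{\mathcal W}(I)\le4kL^2(1+c_{\mathcal W'}(I))$.*

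### B.2 Proof of Theorem 2

Let $(\nu^\star,M_a^\star)$ represent $P$, and fix a representation $(\nu,M_a)$ of each $Q\in\mathcal Q$. Set $K=2k$, $b=10\Lambda$, $\zeta=e^{-b}$ and $L=\lceil(Kb)^{C_0}\rceil\le\Lambda^C$. Given $x$, define

$$B_t(Q)=\begin{pmatrix}M^\star_{x_t}&0\\0&M_{x_t}\end{pmatrix}+\zeta\mathbf 1\mathbf 1^\top\qquad(1\le t\le T).$$

Add the boundary matrices $B_0(Q)=\mathbf 1(\nu^\star,\nu)+\zeta\mathbf 1\mathbf 1^\top$ and $B_{T+1}=\mathbf 1\mathbf 1^\top$. Let $\phi(Q)$ list the numbers $\log(M_a(z,z')+\zeta)$ and $\log(\nu_z+\zeta)$. The logarithm of every entry lies in $[-b,b]$, and is either a constant or a coordinate of $\phi$. We consider three events under $P$.

*The perturbation is negligible.* All entries of $B_0\cdots B_{T+1}$ equal one number $\tilde Q(x)\ge P(x)+Q(x)$. The total excess is

$$\sum_x\big(\tilde Q(x)-P(x)-Q(x)\big)=(2+K\zeta)(1+rK\zeta)^T-2\le e^{-7\Lambda}.$$

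By Markov's inequality and a union bound, except with probability $e^{-4\Lambda}$, every $Q\in\mathcal Q$ satisfies

$$0\le\log\big(\tilde Q(x)/P(x)\big)-u_{P,Q}(x)\le e^{-2\Lambda}.\tag{6}$$

*Norms are comparable.* For $I\subseteq[1,T]$, let $M_I^\star$ be the product of the $M^\star_{x_t}$ over $I$. We always have $\|B_I(Q)\|\ge\|M_I^\star\|$. The probability of seeing a given word on $I$ is at most the corresponding $\|M_I^\star\|$. Summing over words gives

$$\mathbb E\,\frac{\|B_I(Q)\|}{\|M_I^\star\|}\le K(1+rK\zeta)^T\le2K .$$

So all these ratios lie in $[1,e^{L/2}]$, except with probability $2K|\mathcal Q|T^2e^{-L/2}$. A boundary matrix changes a norm by a factor between $e^{-b}$ and $Ke^b$. Hence (4) holds for all intervals.

*Collapses are comparable.* For each $Q$ and $2\le j\le K$, consider the set of words that are $j$-collapsing for $Q$. Group the laws by the profiles of these sets. This gives at most $(3+\log_2T)^{kK}$ deterministic groups. The boundary matrices increase any count by at most two. By Lemma 3, (5) holds within every group, except with probability $3TK|\mathcal Q|^2e^{-L/(2k)}$.

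Let $\mathcal G$ consist of the $x$ in the support of $P$ for which (4), (6) and the groupwise condition (5) hold. The three failure probabilities sum to at most $e^{-\Lambda}$. Apply Proposition 1 to each group, and subtract the constant $\log P(x)$ from the resulting polynomials. By (6), the error is at most $e^{-L}+e^{-2\Lambda}\le e^{-\Lambda}$. ∎

### B.3 Proof of Lemma 3

Put $t_0=0$. Let $t_{i+1}$ be the smaller of $t_i+\tau(Z_{t_i})$ and the first $t>t_i$ with $\tau(Z_t)<\tau(Z_{t_i})$. These stopping times define *epochs* $(t_i,t_{i+1}]$, possibly infinite, which are the same for $\mathcal W$ and $\mathcal W'$.

*An epoch contains few words.* Let $\tau=\tau(Z_{t_i})$. If $\tau=1$, the epoch contains at most one word. Otherwise, split its intersection with $[1,T]$ into at most two pieces of length at most $h=\min\{\tau/2,T\}$. Every state $z$ occupied before the epoch ends has $\tau(z)\ge\tau$. From such a state, the next $h$ letters contain a word of $\mathcal W$ with probability less than $1-1/(2k)$.

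Scan a piece from the left, restarting whenever a word is completed. This finds the largest number of disjoint occurrences. By the strong Markov property, it finds $L$ of them with probability at most $e^{-L/(2k)}$. Thus, except with probability $2Te^{-L/(2k)}$, each epoch has at most $2L-1$ disjoint occurrences within $[1,T]$.

*Many epochs contain a word.* The value of $\tau$ cannot strictly decrease $k$ times in a row. So among $k$ consecutive finite epochs, one has its full length $\tau(Z_{t_i})$. When this length is finite, the next $\tau(Z_{t_i})$ letters miss $\mathcal W'$ with conditional probability at most $1/(2k)$.

By a union bound, given the past, the next $k$ epochs are all finite and all miss $\mathcal W'$ with probability at most $1/2$. Thus, except with probability $T2^{-L}$, any $kL$ consecutive epochs inside $[1,T]$ contain a word of $\mathcal W'$.

If $I$ meets $s$ epochs, these two facts give $c_{\mathcal W}(I)\le2Ls$ and $c_{\mathcal W'}(I)\ge\lfloor(s-2)/(kL)\rfloor$. The claim follows. ∎

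## C Matrix Products: Proof of Proposition 1

In this section, $O(\cdot)$ hides a factor $K^C$, and for matrices and vectors it refers to $\|\cdot\|$. We choose $C_0$ last, so that every hidden factor, multiplied by $b$, is at most $\sqrt L$.

### C.1 Preliminaries

**Collapses accumulate.** If $g\ge0$ is nonzero and $I$ is nonempty, the coordinates of $B_Ig$ are within a factor $e^{2b}$ of each other. Therefore $\|B_IB_J\|\ge e^{-2b}\|B_I\|\|B_J\|$, and so $\rho_j(B_IB_J)\le e^{2jb}\rho_j(B_I)\rho_j(B_J)$. Splitting an interval at the ends of its collapsing subintervals gives

$$\rho_j(B_I(\theta))\le e^{-Lc_j(I;\theta)/2}.\tag{7}$$

**Perturbing a product.** Let $F_1,\dots,F_p$ be matrices of compatible sizes whose consecutive products all have norm at most $\Gamma$, where $\Gamma\ge1$. Suppose that $\sigma=\sum_i\|F_i'-F_i\|\le1/(2\Gamma)$. Expand $F_1'\cdots F_p'$ in the differences $F_i'-F_i$. Then

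$$\|\text{part of order }q\|\le\Gamma(\Gamma\sigma)^q,\qquad\|F_1'\cdots F_p'-F_1\cdots F_p\|\le2\Gamma^2\sigma.\tag{8}$$

**The induction.** Let $\mathcal I_{K+1}$ consist of the one-point intervals. For $j\le K$, let

$$\mathcal I_j=\Big\{I:\min_{\theta\in S}c_j(I;\theta)\le L^2\Big\}.$$

Since $\rho_1=1$, the family $\mathcal I_1$ contains all intervals.

Put $D_j=L^{C_1(K+1-j)}$ for a large absolute constant $C_1$. Start from $\mathcal P_{K+2}=\{S\}$. Obtain $\mathcal P_j$ by applying Lemma 2 to each cell of $\mathcal P_{j+1}$, with degree $D_j$ and $\eta=L^{-15}$. These partitions do not depend on the matrices, and $|\mathcal P_1|\le L^{CK^2d^2}$. We prove the following for $j=K+1,\dots,1$.

> $(\mathrm H_j)$ For $I\in\mathcal I_j$ and on each cell of $\mathcal P_j$, the logarithm of each entry of $B_I$ has oscillation at most $1$ and is within $e^{-jL}$ of a polynomial of degree at most $D_j$.

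Statement $(\mathrm H_{K+1})$ follows directly from Lemma 2, and $(\mathrm H_1)$ proves the proposition. Assume $(\mathrm H_{j+1})$. Fix $I\in\mathcal I_j$, an entry $(i,i')$, a cell $\mathcal C'\in\mathcal P_j$, its parent $\mathcal C\in\mathcal P_{j+1}$, and a point $\theta_0\in\mathcal C'$.

### C.2 Reduction to Stochastic Matrices

Split $I$ from the left into nonempty blocks $I_1,\dots,I_{s+1}\in\mathcal I_{j+1}$. If $j=K$, use single points. Otherwise, close a block as soon as $\min_\theta c_{j+1}$ reaches $L^2$, allowing the last block to fall short. This is possible because adding one point raises each count by at most one. If $s=0$, there is nothing to prove.

For $0\le t\le s$, let $g_t=B_{I_{t+1}}(\theta_0)\cdots B_{I_{s+1}}(\theta_0)e_{i'}$. Define

$$A_t(\theta)=\operatorname{diag}(g_{t-1})^{-1}B_{I_t}(\theta)\operatorname{diag}(g_t),\qquad y(\theta)=\operatorname{diag}(g_s)^{-1}B_{I_{s+1}}(\theta)e_{i'} .$$

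Then $\Pi_t=A_t(\theta_0)$ is stochastic, $y(\theta_0)=\mathbf 1$, and

$$\Phi(\theta):=\frac{B_I(\theta)_{ii'}}{B_I(\theta_0)_{ii'}}=(A_1\cdots A_s\,y)_i .$$

Write $A_{u:v}=A_u\cdots A_v$. The rescaling changes ratios of norms at two parameters by a factor at most $e^{4b}$. It changes each $\rho_l$ by a factor at most $e^{4Kb}$. Hence the following hold for every $\theta\in\mathcal C$.

**(a)** Entrywise, $e^{-1}\Pi_t\le A_t\le e\Pi_t$. This follows from $(\mathrm H_{j+1})$.

**(b)** We have $e^{-2L}\le\|A_{u:v}\|\le e^{2L}$. This follows from (4).

**(c)** Every minor of $A_t$ of size $j+1$ is at most $e^{-L^3/3}$ in absolute value. This follows from (7), and is vacuous for $j=K$.

**(d)** Any range of indices splits into $O(L^5)$ single indices and *runs*, where a run $[u,v]$ satisfies $\|\wedge^jA_{u:v}\|\ge e^{-4KL}$. The splitting may depend on $\theta$.

To prove (d), note that (5) gives $c_j(I;\theta)\le2L^5$. Repeatedly remove the shortest initial range whose blocks form a $j$-collapsing interval. Make its last index a single index. The preceding indices, if any, form a non-collapsing interval, which is a run by (b). So does the final remainder.

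### C.3 Constructing Lanes

Put $\kappa_t=1-\|\wedge^j(\Pi_t\Pi_{t+1})\|$ for $t<s$, and $\kappa_s=1$. On a run $[u,v]$ for $\theta_0$, submultiplicativity gives $e^{-4KL}\le\prod(1-\kappa_t)$, where the product is over $t\in[u,v)$ of either fixed parity. By (d),

$$\sum_t\kappa_t=O(L^6).\tag{9}$$

Call $t$ *good* if $\kappa_t\le K^{-C_2}$, where the absolute constant $C_2$ is large enough for the local estimates below. A *stretch* is a maximal range of good indices. By (9), the numbers of bad indices and of stretches are $O(L^6)$.

For good $t$, let $R_t$ be a set of $j$ rows attaining the norm of $\wedge^j(\Pi_t\Pi_{t+1})$. Start independent particles from these states, and move them by $\Pi_t$ and then by $\Pi_{t+1}$. Apply Cauchy–Binet and bound determinants by permanents. This shows that with probability at least $1-\kappa_t$, no two particles meet at either step.

Let $J_t$ list the most likely position of each particle after the first step. Each of these positions has probability at least $1/K$. So they are distinct, and any other particle reaches a given one with probability at most $K\kappa_t$. For $\theta\in\mathcal C$, define

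$$U_t=A_t[\,\cdot\,,J_t],\qquad V_t=A_t[R_t,\,\cdot\,],\qquad G_t=A_t[R_t,J_t].$$

By (a), $G_t$ has diagonal entries at least $1/(eK)$ and off-diagonal entries $O(\kappa_t)$. Thus $\|G_t^{-1}\|\le2eK$, and $\|G_t(\theta_0)^{-1}\|\le2K$.

Set $\tilde A_t=U_tG_t^{-1}V_t$ for good $t$, and $\tilde A_t=A_t$ otherwise. By the Schur complement formula, each nonzero entry of $A_t-\tilde A_t$ is, up to sign, a minor of size $j+1$ divided by $\det G_t$. From (c), (b) and (8),

$$\|A_t-\tilde A_t\|\le e^{-L^2},\qquad\|A_{u:v}-\tilde A_{u:v}\|\le e^{-L^2/2}.\tag{10}$$

Multiply $A_t-\tilde A_t$ by $\mathbf 1$ at $\theta_0$. This shows that every row of $U_t(\theta_0)$ has sum at least $1/(3K)$. Each row therefore has an entry of size at least $c_0=1/(3K^2)$.

If $t$ and $t+1$ are good, put

$$Y_t=V_tU_{t+1}=(A_tA_{t+1})[R_t,J_{t+1}].$$

At $\theta_0$, every row of $Y_t$ also has sum at least $1/(3K)$, and hence an entry of size at least $c_0$. Two entries in the same column have product at most $\kappa_t$, by the collision bound. The large entries therefore form a permutation.

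Reorder $R_{t+1}$ and $J_{t+1}$ together, successively along each stretch, so that this permutation is the identity. We call the resulting labels $\ell=1,\dots,j$ *lanes*. Throughout $\mathcal C$, the matrix $Y_t$ now has diagonal entries at least $c_0/e^2$ and off-diagonal entries $O(\kappa_t)$.

Let $w_{t\ell}=(Y_t)_{\ell\ell}/(G_t)_{\ell\ell}$, so that $w_{t\ell}+1/w_{t\ell}=O(1)$. With a superscript $\circ$ denoting the off-diagonal part,

$$N_t:=G_t^{-1}Y_t=\operatorname{diag}(w_t)+E_t,\qquad E_t=G_t^{-1}\big(Y_t^\circ-G_t^\circ\operatorname{diag}(w_t)\big)=O(\kappa_t).\tag{11}$$

For $u\le v$ in one stretch,

$$\tilde A_{u:v}=U_uN_u\cdots N_{v-1}G_v^{-1}V_v .\tag{12}$$

### C.4 Bounding the Lane Weights

For $u\le v$ in one stretch, let $W_\ell(u,v)=\sum_{t=u}^{v-1}\log w_{t\ell}$. Although this sum may be very long, we claim that throughout the parent cell $\mathcal C$,

$$|W_\ell(u,v)|=O(L^6).\tag{13}$$

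*Upper bound.* Assign each row of $U_t(\theta_0)$ to a lane in which its entry is at least $c_0$. The $\ell$-th element of $R_t$ must be assigned to lane $\ell$. Fix $\ell$, and let $f_t$ equal $U_te_\ell$ on the rows assigned to $\ell$ and zero elsewhere. Then $f_t\ne0$, and its nonzero entries lie in $[c_0/e,e]$.

The nonnegative vector $U_{t+1}e_\ell-f_{t+1}$ is bounded entrywise by each of

$$U_{t+1}e_\ell\qquad\text{and}\qquad\frac{e^2}{c_0}\sum_{\ell'\ne\ell}U_{t+1}e_{\ell'} .$$

Multiply by $V_t$. Use the second bound in row $\ell$ and the first in the other rows. Only off-diagonal entries of $Y_t$ appear, so $V_tf_{t+1}=Y_te_\ell+O(\kappa_t)$. By (10) and (11),

$$A_tf_{t+1}=w_{t\ell}U_te_\ell+O(\kappa_t+e^{-L^2}).$$

On the support of $f_t$, this additive error is also a relative error of the same order. Off that support, the left side is nonnegative. Therefore, entrywise,

$$A_tf_{t+1}\ge w_{t\ell}\,e^{-O(\kappa_t+e^{-L^2})}f_t .$$

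Iterating and using (b) and (9) gives $W_\ell(u,v)\le O(L^6)$.

*Lower bound.* Suppose first that $[u,v]$ is a run. By (10), (b) and the multilinearity of minors, $\|\wedge^j\tilde A_{u:v}\|\ge e^{-4KL}/2$. By (11), $|\det N_t|\le e^{O(\kappa_t)}\prod_\ell w_{t\ell}$. Taking exterior powers in (12) gives

$$\sum_\ell W_\ell(u,v)\ge-O\Big(L+\sum_{t=u}^{v-1}\kappa_t\Big).$$

For a general range, add these bounds over the runs in (d). There are $O(L^5)$ remaining terms, each of size $O(1)$. Hence $\sum_\ell W_\ell(u,v)\ge-O(L^6)$. Together with the upper bound for the other lanes, this proves (13).

### C.5 Completing the Induction

Call a function *tame* on a set if it is within $(nK)^Ce^{-(j+1)L}$ of a polynomial of degree at most $L^CD_{j+1}$ there. The following operations preserve tameness, with a larger absolute constant $C$:

- sums of at most $nK$ terms, and products of two functions of size $O(1)$;
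- $e^f$, when $|f|\le1$;
- $\log f$ and $1/f$, when $f>0$ and $f+1/f=O(1)$;
- the inverse of $G$, when $\|G(\theta_0)^{-1}\|=O(1)$ and $\|G(\theta_0)^{-1}(G-G(\theta_0))\|\le1/2$.

For the last three, use a power series that converges geometrically with ratio at most $1-K^{-C}$. Truncate it after $L^3$ terms, and substitute the approximating polynomials. The outer function is $O(1)$-Lipschitz near the relevant range, so the error grows by a factor $O(1)$, plus $e^{-L^2}$. We nest these operations only a bounded number of times.

By $(\mathrm H_{j+1})$, the entries of $A_t$ and $y$ are tame on $\mathcal C$. Hence so are the $W_\ell(u,v)$. By (13), the polynomials approximating the $W_\ell(u,v)$ are bounded by $L^7$ on $\mathcal C$. Those approximating the log-entries of the blocks, centered at $\theta_0$, are bounded by $2$.

Lemma 2 now gives two facts on the smaller cell $\mathcal C'$. Each $W_\ell(u,v)$ differs from its value at $\theta_0$ by $O(L^{-8})$. Each entry of $A_t$ and $y$ differs from its value at $\theta_0$ by a factor $1+O(L^{-8})$.

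On a stretch $[u,v]$, define

$$\Omega_t=\operatorname{diag}\big(e^{W_\ell(u,t;\theta)-W_\ell(u,t;\theta_0)}\big)_{\ell\le j}=\mathrm{Id}+O(L^{-8}).$$

By (12), $\tilde A_{1:s}\,y$ is an ordered product of the following factors, all tame on $\mathcal C'$:

- $A_t$ for each bad index $t$;
- for each stretch $[u,v]$, the matrix $U_u$, then $\Omega_tN_t\Omega_{t+1}^{-1}$ for $u\le t<v$, then $\Omega_vG_v^{-1}V_v$;
- the vector $y$.

The matrices $\Omega_t$ remove the dependence of the leading terms on $\theta$:

$$\Omega_tN_t\Omega_{t+1}^{-1}=\operatorname{diag}(w_t(\theta_0))+\Omega_tE_t\Omega_{t+1}^{-1}.$$

By the formula for $E_t$ in (11), this factor differs from its value at $\theta_0$ by $O(L^{-8}\kappa_t)$. There are $O(L^6)$ other factors, and each changes by $O(L^{-8})$. By (9), the total perturbation is $\sigma=O(L^{-2})$.

At $\theta_0$, all consecutive products of these factors have norm $O(1)$. Indeed, a product of complete stretches and bad factors is nearly stochastic by (10). Partial stretches at the two ends are bounded using

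$$N_u\cdots N_{v-1}=G_u^{-1}\tilde A_{u:v}[R_u,J_v],$$

which holds for any $u\le v$ in a stretch. So (8) applies with $\Gamma=O(1)$. Together with (10), it gives $|\Phi-1|\le1/3$ on $\mathcal C'$. This proves the oscillation bound in $(\mathrm H_j)$.

The same application of (8) shows that consecutive products have norm $O(1)$ throughout $\mathcal C'$. Replace each factor by its approximating polynomial matrix. By (8), this changes the product by $O(n)$ times the largest approximation error. Next, expand around the factors at $\theta_0$ and discard all orders above $L^2$. This costs at most $e^{-L^2}$, and what remains has degree at most $L^2$ times that of a factor.

Hence $\Phi$ is tame on $\mathcal C'$, and so is $\log\Phi$. Since $(nK)^C\le e^L$, and $L^CD_{j+1}\le D_j$ for large $C_1$, this proves $(\mathrm H_j)$. ∎

## D Lower Bounds: Proofs

Both bounds use Fano's inequality. Suppose that $N\ge4$ laws are pairwise at least $3\epsilon$ apart in total variation, and that each has relative entropy at most $\sigma^2$ with respect to a common law. An $\epsilon$-accurate learner identifies the true law. Success probability $2/3$ therefore requires

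$$m\sigma^2\ge\tfrac23\log N-\log2\ge\tfrac16\log N.\tag{14}$$

Below, $\sigma=64\epsilon\le1/64$.

### D.1 Proof of Theorem 3

Take $\tau\in\{1,1000,1000^2,\dots\}$ with $\tau\le T/2$, and set $\lambda=e^{-1/\tau}$. Let $Z_t\in\{\pm1\}$ be the stationary symmetric chain with $\mathbb EZ_tZ_{t+1}=\lambda$. Given the chain, let the letters $X_t\in\{\pm1\}$ be independent with means $aZ_t$, where $a>0$ solves

$$a^4\sum_{s<t\le T}\lambda^{2(t-s)}=\sigma^2 .$$

The sum is at least $T\tau/(2e^2)$, so $a\le1$.

The density with respect to the uniform law is $p_\tau(x)=\mathbb E\prod_t(1+aZ_tx_t)$. Its odd Fourier coefficients vanish. For $t_1<\dots<t_{2q}$, the coefficient of $x_{t_1}\cdots x_{t_{2q}}$ is $\prod_{l\le q}a^2\lambda^{t_{2l}-t_{2l-1}}$. The squared coefficients of degree $2q$ therefore sum to at most $\sigma^{2q}/q!$.

It follows that $\|p_\tau\|_2^2\le e^{\sigma^2}$, so the relative entropy with respect to the uniform law is at most $\sigma^2$. Moreover, the quadratic part $g_\tau=a^2\sum_{s<t}\lambda^{t-s}x_sx_t$ satisfies

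$$\|g_\tau\|_2=\sigma,\qquad\|p_\tau-1-g_\tau\|_2\le\sigma^2 .$$

For $\tau<\tau'$, we have $\sum_{s<t}(\lambda\lambda')^{t-s}\le T\tau$. Hence

$$\langle g_\tau,g_{\tau'}\rangle\le2e^2\sigma^2\sqrt{\tau/\tau'}\le\sigma^2/2,$$

and $\|g_\tau-g_{\tau'}\|_2\ge\sigma$. Polynomials of degree two on the cube satisfy $\|g\|_2\le e^2\|g\|_1$ (O'Donnell, 2014, Theorem 9.22). The total variation distance between the two laws is thus at least

$$\tfrac12(\sigma/8-2\sigma^2)\ge3\epsilon .$$

There are at least $c\log T$ values of $\tau$, and (14) completes the proof. ∎

### D.2 Proof of Theorem 5

The upper bound is the classical one. For fixed $x$, the condition $P(x)>Q(x)$ is a polynomial inequality of degree at most $T+2$ in at most $Crk^2$ variables. By Warren's bound, the sets $\{P>Q\}$ have VC dimension at most $Crk^2\log T$. Uniform convergence over these sets gives the claim for the minimum distance estimate (Yatracos, 1985).

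For the lower bound, take the alphabet $\{0,+,-\}$ and $\varphi=2\pi l/T$ for an integer $1\le l<T/2$. Let $\mathrm{Rot}_\varphi$ be the planar rotation by $\varphi$. Put

$$\alpha=(1,1,0),\qquad\omega=(1,0,0)^\top,$$

$$M_0=\Big(1-\frac1T\Big)\begin{pmatrix}1&0\\0&\mathrm{Rot}_\varphi\end{pmatrix},\qquad M_\pm=\frac1{2T}(1,\pm\sigma,0)^\top\alpha .$$

Suppose that $h$ zeros have occurred since the start or since the last nonzero letter. Then the next letter is $0$ with probability $1-1/T$, and $\pm$ with probability $(1\pm\sigma\cos h\varphi)/(2T)$. One qubit generates this process. At each step, its Bloch vector is rotated by $\varphi$ with probability $1-1/T$. Otherwise it is measured, the outcome is reported after a flip with probability $(1-\sigma)/2$, and the qubit is reset.

Compare this process with the one for $\sigma=0$. Each step contributes at most $\sigma^2/T$ to the relative entropy, so the total is at most $\sigma^2$. For distinct $\varphi$ and $\varphi'$, the position and sign of the first nonzero letter give

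$$\mathrm{TV}\ge\frac{\sigma}{2eT}\sum_{h=0}^{T-1}|\cos h\varphi-\cos h\varphi'|\ge\frac{\sigma}{4eT}\sum_{h=0}^{T-1}(\cos h\varphi-\cos h\varphi')^2=\frac\sigma{4e}\ge3\epsilon .$$

There are at least $cT$ frequencies, and (14) completes the proof. ∎
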